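# Beyond Worst-Case Rates for Matrix Factorization: A Generic Chain Rule for Kurdyka–Łojasiewicz Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for matrix factorization algorithms rest on the Kurdyka–Łojasiewicz (KL) inequality, whose exponent determines the rate. For non-negative matrix factorization (NMF) and many related models this exponent is unknown. The available composition rules need a Jacobian of constant rank, which a product of factors does not have. We prove a chain rule that needs no rank condition. For any semialgebraic model and generic data, the exponent of the objective is bounded by those of its Lagrangian and of its tilted loss. For smooth losses the rule is exact.

As a consequence, NMF, sparse and robust factorization, and matrix completion with any mask have exponent 1/2 at every critical point for almost all data. The same holds for any number of factors with L2 or nuclear norm regularization. In particular, for almost every matrix, the Bregman Proximal Gradient method for NMF converges linearly from every initialization. For L2-regularized matrix completion of any depth with generic data, it converges linearly to a local minimizer from almost every initialization.

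## 1 Introduction

Many models in data analysis approximate a matrix $A\in\mathbb R^{M\times N}$ by a product of structured factors $U\in\mathbb R^{M\times K}$ and $Z\in\mathbb R^{K\times N}$. The factors are computed from

$$\min_{U,Z}\ \Big\{\Psi(U,Z):=\tfrac12\|A-UZ\|_F^2+f(U,Z)\Big\},\tag{1.1}$$

where $f$ encodes regularizers and constraints. Mukkamala and Ochs [18] constructed a Bregman distance for (1.1). It makes the Bregman Proximal Gradient method (BPG) [5] and its inertial variant CoCaIn BPG [19] applicable with closed form updates. Their guarantee, like that for the alternating method PALM [4], is that bounded sequences converge to a critical point.

This guarantee does not give a rate. The standard theory yields a linear rate when the KL exponent is $1/2$, and only a sublinear one when it is larger [2]. Computing the exponent of (1.1) is difficult for three reasons. Critical points come in continua, factors lose rank, and strict complementarity can fail. The same difficulties occur throughout the class

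$$(\mathcal P_a)\qquad \min_{x\in\mathbb R^d}\ \big\{\Psi_a(x):=\ell(\phi(x)-a)+f(x)\big\},\tag{1.2}$$

with a model $\phi$, a loss $\ell$ and data $a\in\mathbb R^m$.

Our question is: *what is the exponent when the data are typical and nothing else is perturbed?* We show that it can be read off from two much simpler functions,

$$\mathcal L_y(x):=f(x)+\langle y,\phi(x)\rangle\qquad\text{and}\qquad \ell_y(z):=\ell(z)-\langle y,z\rangle,\tag{1.3}$$

where $y$ is a fixed multiplier. For (1.1), this replaces the quartic term by a quadratic one.

**Contributions.**

- We prove a chain rule for KL exponents of arbitrary semialgebraic problems (1.2) with generic data, and its converse for smooth losses (Theorem 2.1).
- We deduce exponent $1/2$ for all two-factor models with piecewise quadratic losses and regularizers. With $q$ factors and arbitrary linear measurements, we obtain $1/2$ under L2 or nuclear norm regularization, and the sharp value $1-1/q$ without regularization (Theorem 2.2).
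- We derive linear convergence of BPG and CoCaIn BPG. For the smooth models with exponent $1/2$ we also obtain convergence to local minimizers, without incoherence or restricted isometry assumptions (Theorem 2.3).

**Simple Illustration for NMF.** Let $f$ be the indicator of $\{U\ge0,\ Z\ge0\}$, let $\lambda\in(0,1)$, and let $\Pi_+$ be the entrywise positive part. The method BPG-MF of [18] reads as follows.

> Set $\rho_k=3(\|U^k\|_F^2+\|Z^k\|_F^2)+\|A\|_F$ and
> $$P^k=\Pi_+\big(\rho_kU^k-\lambda(U^kZ^k-A)(Z^k)^T\big),\qquad Q^k=\Pi_+\big(\rho_kZ^k-\lambda(U^k)^T(U^kZ^k-A)\big).$$
> Then $(U^{k+1},Z^{k+1})=r(P^k,Q^k)$, where $r>0$ solves $3(\|P^k\|_F^2+\|Q^k\|_F^2)r^3+\|A\|_Fr=1$.

For each $M,N,K$, our results give a nonzero polynomial in the entries of $A$ with the following property. Whenever it does not vanish at $A$, this iteration converges linearly to a KKT point from **every** non-negative initialization. A matrix observed with noise that has a density satisfies the condition with probability one.

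### 1.1 Related Work

**Rates for structured factorization** are usually stated in terms of an unspecified KL exponent [1, 23]. We know of no earlier result that gives a linear rate for NMF of general rank without a nondegeneracy hypothesis on the limit.

**Calculus of KL exponents** was developed by Li and Pong [16], whose composition rule requires a surjective Jacobian. Josz and Ouyang [13] weakened this to constant rank and added a rule based on symmetry. They also used Sard's theorem to treat generic data at minimizers with zero residual. Their Table 1 leaves underparametrized $\ell_1$ factorization and matrix sensing open. Theorem 2.2 gives the bound $1/2$ in both cases for generic data.

**Generic semialgebraic problems** were studied by Drusvyatskiy, Ioffe and Lewis [7]. They perturb the data and also add a generic linear function of $x$, which makes critical points isolated. Such a term destroys the symmetries of a factorization model, so their result does not apply to (1.1). For best rank-one tensor approximation, generic linear convergence is due to Hu and Li [11].

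**Deep factorization** with full observations and L2 regularization satisfies an error bound under conditions on the weights [6]. Worst-case exponents at zero loss were computed in [9], for full observations or under a restricted lower isometry. Our results allow any linear measurements and cover all critical points.

**Strict saddles** are avoided by Bregman gradient methods from almost every initialization [15, 17]. We supply the complementary fact that, for generic data, the smooth models with exponent $1/2$ have no other saddles.

## 2 Problem Setting and Main Results

**Notation.** We write $\partial$ for the limiting subdifferential [21]. A statement holds for *generic* $a$ if it holds outside a semialgebraic set with empty interior. Such a set lies in the zero set of a nonzero polynomial, so it has measure zero.

**Definition 2.1 (Exponent).** Let $F$ be proper and lower semicontinuous, and let $\theta\in[1/2,1)$. We say that $F$ *has exponent $\theta$ at* $\bar x\in\operatorname{dom}F$ if there are $C,\varepsilon>0$ such that

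$$|F(x)-F(\bar x)|^\theta\le C\|v\|\quad\text{whenever } v\in\partial F(x)\text{ and }\|x-\bar x\|+|F(x)-F(\bar x)|<\varepsilon .$$

It *has exponent $\theta$* if this holds at every point of its domain.

This two-sided condition implies the usual KL inequality with exponent $\theta$. It holds automatically at non-critical points, and it remains true when $\theta$ is increased.

**Assumption A.** The maps $\phi,\ell,f$ are semialgebraic, and:

1. $\phi:\mathbb R^d\to\mathbb R^m$ is continuously differentiable.
2. $\ell:\mathbb R^m\to\mathbb R$ is locally Lipschitz.
3. $f:\mathbb R^d\to(-\infty,+\infty]$ is proper and lower semicontinuous.

By [21, Theorem 10.6 and Corollary 10.9],

$$\partial\Psi_a(x)\subset\partial f(x)+D\phi(x)^T\partial\ell(\phi(x)-a),\tag{2.1}$$

with equality when $\ell$ is $C^1$. Put $\bar z=\phi(\bar x)-a$. A *multiplier* at $\bar x$ is a vector $\bar y\in\partial\ell(\bar z)$ with $0\in\partial f(\bar x)+D\phi(\bar x)^T\bar y$. For least squares, the multiplier at a critical point is the residual $\bar z$.

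### 2.1 A Generic Chain Rule

**Theorem 2.1 (Chain Rule).** *Let Assumption A hold and let $\theta\in[1/2,1)$.*

*(i) For generic $a$, the following holds at every $\bar x\in\operatorname{dom}f$. If, for every multiplier $\bar y$ at $\bar x$, the function $\mathcal L_{\bar y}$ has exponent $\theta$ at $\bar x$ and $\ell_{\bar y}$ has exponent $\theta$ at $\bar z$, then $\Psi_a$ has exponent $\theta$ at $\bar x$.*

*(ii) If $\ell$ is $C^1$ and $\theta$ is rational, then for generic $a$ the converse holds at every critical point.*

The proof is in Appendix B. Generic data need not make the multiplier generic. For example, the residual of an NMF problem can have zero rows for an open set of data. The proof instead shows that the deviation of the multiplier is bounded by the size of a subgradient, even when the deviation of $x$ is not.

### 2.2 Exponents of Matrix Factorization Models

A *cell* is a set defined by finitely many linear equations and strict linear inequalities. A proper lower semicontinuous function is *piecewise quadratic* if its domain is a finite union of cells, on each of which it is a polynomial of degree at most two.

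This class is closed under sums with nonempty domain. It contains all quadratics, the $\ell_1$ norm, the Huber loss, the count $\|\cdot\|_0$, and the indicators of polyhedra and of the sets $\{\|x\|_0\le s\}$.

**Theorem 2.2 (Generic Exponents).** *Let $\ell$ be locally Lipschitz and piecewise quadratic. Let $\mathcal B$ be any linear map from matrices to $\mathbb R^m$, and let $W_1,\dots,W_q$, with $q\ge2$, have any compatible sizes. For generic $a$ the following hold.*

*(i) If $\phi$ is a polynomial map of degree at most two and $f$ is piecewise quadratic, then $\Psi_a$ has exponent $1/2$.*

*(ii) If $\phi=\mathcal B(W_q\cdots W_1)$ and $f=\frac\mu2\sum_i\|W_i\|_F^2$ or $f=\mu\sum_i\|W_i\|_*$ with $\mu>0$, then $\Psi_a$ has exponent $1/2$.*

*(iii) If $\phi=\mathcal B(W_q\cdots W_1)$ and $f=0$, then $\Psi_a$ has exponent $1-1/q$.*

The proof is in Appendix C. Take $\phi=\mathcal B(UZ)$ in (i). This covers plain, L1-regularized, L2-regularized, graph regularized and sparsity constrained factorization, with or without non-negativity and with any observation mask. Together with the nuclear norm case of (ii), every model for which [18] derives update steps is included.

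The choice $\ell=\|\cdot\|_1$ gives robust factorization. The map $\phi(U)=UU^T$, with values in the symmetric matrices, gives symmetric NMF for generic symmetric data.

### 2.3 Linear Convergence of BPG and CoCaIn BPG

Fix $a$ and write $\Psi=\Psi_a=g+f$. For a differentiable function $F$, put $D_F(u,x)=F(u)-F(x)-\langle\nabla F(x),u-x\rangle$.

**Assumption B.**

1. $g=\frac12\|\phi-a\|^2$ with $\phi$ polynomial.
2. $f$ has a closed domain and is continuous on it.
3. The kernel $h$ is $C^2$ and strongly convex on $\mathbb R^d$, and $Lh\pm g$ are convex.

For (1.1) with $A\ne0$ and $x=(U,Z)$, the third condition holds with $L=1$ for

$$h(x)=\tfrac34\|x\|^4+\tfrac12\|A\|_F\|x\|^2\tag{2.2}$$

by [18, Proposition 2.1]. For $q$ factors it holds for $h=\|x\|^{2q}+\|x\|^2$ and large $L$, because $\|\nabla^2g(x)\|\le C(1+\|x\|^{2q-2})$.

Let $T_\tau(x)=\operatorname{argmin}_u\{f(u)+\langle\nabla g(x),u\rangle+\tau^{-1}D_h(u,x)\}$. Both methods start in $\operatorname{dom}f$.

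> **BPG.** Choose $0<\lambda<1/L$ and iterate $x^{k+1}\in T_\lambda(x^k)$.
>
> **CoCaIn BPG.** Fix $\beta\in(0,1)$ and $x^0=x^1$. Set $\tilde x^k=x^k+\gamma_k(x^k-x^{k-1})$ and $x^{k+1}\in T_{\tau_k}(\tilde x^k)$. The parameters satisfy $\underline L_k\ge0$, $0<\tau_k\le\min\{\tau_{k-1},1/\bar L_k\}$, and
> $$(1+\underline L_k\tau_{k-1})D_h(x^k,\tilde x^k)\le\beta D_h(x^{k-1},x^k),$$
> $$D_g(x^k,\tilde x^k)\ge-\underline L_kD_h(x^k,\tilde x^k),\qquad D_g(x^{k+1},\tilde x^k)\le\bar L_kD_h(x^{k+1},\tilde x^k).$$

Linear convergence means $\|x^k-\bar x\|\le C\kappa^k$ for some $C$ and some $\kappa<1$.

**Theorem 2.3 (Linear Convergence).** *Let Assumption B hold, and let $\Psi$ have exponent $1/2$, as it does for generic data in Theorem 2.2(i) and (ii).*

*(i) Every bounded BPG sequence converges linearly to a critical point. For $\epsilon\in(0,1)$, at most $C\log(2/\epsilon)$ iterates satisfy $\operatorname{dist}(0,\partial\Psi(x^k))\ge\epsilon$. The constant $C$ is the same for all sequences contained in a given ball.*

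*(ii) If $f$ is convex and $\inf_k\tau_k>0$, then every bounded CoCaIn BPG sequence converges linearly to a critical point.*

*(iii) If $f$ is a convex quadratic on $\mathbb R^d$, then every critical point is a local minimizer or has a negative Hessian eigenvalue. For almost every $x^1$, the BPG sequence, if bounded, converges linearly to a local minimizer.*

The proof is in Appendix D. Backtracking keeps $\bar L_k$ bounded, so the choice $\tau_k=\min\{\tau_{k-1},1/\bar L_k\}$ satisfies the step size condition in (ii).

BPG decreases $\Psi$, so its iterates are bounded whenever $f$ is coercive. The two basic non-coercive models also have bounded iterates.

**Proposition 2.1.** *In (1.1), let $A\neq0$, and let $f$ be zero or the indicator of $\{U\ge0,\ Z\ge0\}$. Then BPG with the kernel (2.2) and $\lambda\in(0,1)$ has bounded iterates, uniformly over bounded sets of initializations.*

Theorems 2.2(i) and 2.3(i), together with Proposition 2.1, prove the claim about NMF in the introduction.

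## 3 Sharpness

**Exceptional data exist.** Let $A=\operatorname{diag}(1,0)$, $K=2$ and $U=Z=\operatorname{diag}(1,t)$ with $t>0$. With or without non-negativity, $\Psi=t^4/2$, and $\nabla g\in\partial\Psi$ has norm $\sqrt2\,t^3$. No exponent below $3/4$ holds at $t=0$.

**The exponent $1-1/q$ cannot be lowered.** Take least squares in Theorem 2.2(iii), and any $a$ with $\mathcal B^*a\ne0$. Choose $W$ with $\langle\mathcal B^*a,W_q\cdots W_1\rangle\neq0$. As $t\downarrow0$, the difference $|\Psi_a(tW)-\Psi_a(0)|$ is of order $t^q$, while $\|\nabla\Psi_a(tW)\|=O(t^{q-1})$.

## Conclusion and Extensions

For generic data, the KL exponent of a composite problem is governed by its Lagrangian and its loss separately. This turns the qualitative convergence theory of [18] into linear rates.

The chain rule also applies to tensor factorization. If $\phi$ and $f$ are sums over $K$ components, then so is $\mathcal L_y$. The exponent of a CP model of any rank is thus reduced to rank-one problems. We do not determine the exponents of those problems.

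Three limitations remain. The rate constants depend on the data and are not explicit. Data with prescribed zeros or exactly low rank may be exceptional. Finally, the local minimizers in Theorem 2.3(iii) need not be global, and we do not claim local minimality for the non-smooth models.

## Appendix A. Overview of the Proofs

| Result | Appendix | Main step |
|---|---|---|
| Theorem 2.1 | B | An error bound for multipliers |
| Theorem 2.2 | C | Exponents of $\mathcal L_y$ for every $y$ |
| Theorem 2.3 | D.1 | A uniform KL inequality on compact sets |
| Proposition 2.1 | D.2 | Approximate conservation of balance for $\nabla h(x^k)$ |

## Appendix B. Proof of the Chain Rule

Sets defined by first-order formulas from semialgebraic data are semialgebraic. This includes the graphs of subdifferentials. A semialgebraic family of nonempty sets has a semialgebraic selection [24]. We use three further standard facts.

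**(F1) Projection formula** [3, Corollary 9]. The domain of a lower semicontinuous semialgebraic function $F$ has a finite partition into semialgebraic $C^1$ manifolds with the following property. On each manifold $F$ is $C^1$, and every subgradient projects onto the gradient of this restriction.

Consequently, if $x(\cdot)$ is $C^1$ and semialgebraic on an open set and $w(\cdot)\in\partial F(x(\cdot))$, then $d(F\circ x)=\langle w,dx\rangle$ on a dense open subset. Indeed, the interiors of the preimages of the manifolds have dense union.

**(F2) Puiseux's theorem with parameters** [20]. Let $B\subset\mathbb R^m$ be an open ball. Let $\xi$ be a semialgebraic map on $B\times(0,1)$ such that $\xi(a,\cdot)$ is bounded for each $a$. Then there are a smaller open ball $B'$, an integer $e\ge1$ and $\varepsilon\in(0,1)$ such that $(a,s)\mapsto\xi(a,s^e)$ extends analytically from $B'\times(0,\varepsilon)$ to $B'\times(-\varepsilon,\varepsilon)$.

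If such an analytic function is $o(s^n)$ as $s\downarrow0$ for each fixed $a$, then it is divisible by $s^{n+1}$.

**(F3) Morse–Bott functions** (see [10]). Let $F$ be $C^2$. Suppose that $\bar x$ lies on a smooth manifold $\mathcal S$ of critical points with $T_{\bar x}\mathcal S=\ker\nabla^2F(\bar x)$. Then $F$ has exponent $1/2$ at $\bar x$.

Indeed, Taylor expansion at a nearest point of $\mathcal S$ gives $\|\nabla F(x)\|\ge c\operatorname{dist}(x,\mathcal S)$ and $|F(x)-F(\bar x)|\le C\operatorname{dist}(x,\mathcal S)^2$ near $\bar x$.

The following lemma is the key step. It is a non-smooth relative of Teissier's idealistic Bertini theorem [22] and of the strict Thom condition [14]. Comparing orders along a family of arcs is the classical technique in that theory.

Call $(x,y,v)$ *admissible for $a$* if

$$y\in\partial\ell(\phi(x)-a)\qquad\text{and}\qquad v-D\phi(x)^Ty\in\partial f(x).$$

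**Lemma B.1.** *For generic $a$, the following holds for every $\bar x$ and every multiplier $\bar y$ at $\bar x$. There is $t>0$ such that all admissible triples with*

$$\|x-\bar x\|+|f(x)-f(\bar x)|+\|y-\bar y\|<t\tag{B.1}$$

*satisfy $t\|y-\bar y\|\le\|v\|$.*

*Proof.* The set of $a$ for which the statement fails is semialgebraic. Suppose that it contains an open ball. On this ball, select semialgebraically a violating pair $(\bar x(a),\bar y(a))$. For each $t\in(0,1)$, select also an admissible triple $(x,y,v)(a,t)$ that satisfies (B.1) and

$$\|v\|<t\|y-\bar y\|.\tag{B.2}$$

Let $\psi=\ell(\phi(x)-a)+f(x)$. For fixed $a$, the map $(x,y,v,\psi)$ is bounded in $t$. By (F2), after shrinking the ball and substituting $t=s^e$, it is analytic in $(a,s)$ across $s=0$. By (B.1), $y(a,0)=\bar y(a)$.

Apply (F1) to $f$ and to $\ell$. On an open set, and hence everywhere by analyticity,

$$d\psi=\langle v-D\phi^Ty,\,dx\rangle+\langle y,\,D\phi\,dx-da\rangle=\langle v,dx\rangle-\langle y,da\rangle.\tag{B.3}$$

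Equality of the mixed derivatives of $\psi$ with respect to $s$ and $a_i$ gives

$$\partial_sy_i=\langle\partial_sv,\partial_{a_i}x\rangle-\langle\partial_{a_i}v,\partial_sx\rangle,\qquad i=1,\dots,m.\tag{B.4}$$

By (B.2), $y-\bar y$ is not identically zero. Write $y-\bar y=s^nb(a,s)$ with $n\ge1$, $b$ analytic and $b(\cdot,0)\not\equiv0$. By (B.2) again, $v$ is divisible by $s^{n+1}$.

The right side of (B.4) is therefore divisible by $s^n$. The left side equals $ns^{n-1}b_i(a,0)+O(s^n)$. Hence $b(\cdot,0)\equiv0$, a contradiction. ∎

### B.1 Proof of Theorem 2.1(i)

Fix $a$ as in Lemma B.1. Suppose that $\Psi_a$ does not have exponent $\theta$ at $\bar x$. Then there are $x^k\to\bar x$ and $v^k\in\partial\Psi_a(x^k)$ with

$$\Delta_k:=\Psi_a(x^k)-\Psi_a(\bar x)\to0,\qquad k\|v^k\|<|\Delta_k|^\theta.\tag{B.5}$$

By (2.1), there are $y^k$ such that $(x^k,y^k,v^k)$ is admissible. Since $\ell$ is locally Lipschitz, we may assume $y^k\to\bar y$. Also $f(x^k)\to f(\bar x)$ and $v^k\to0$. By closedness of the limiting subdifferential, $\bar y$ is a multiplier at $\bar x$. Lemma B.1 gives $\|y^k-\bar y\|=O(\|v^k\|)$.

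Put $z^k=\phi(x^k)-a$. Then

$$\Delta_k=\big[\mathcal L_{\bar y}(x^k)-\mathcal L_{\bar y}(\bar x)\big]+\big[\ell_{\bar y}(z^k)-\ell_{\bar y}(\bar z)\big].$$

Both brackets tend to zero, and

$$v^k-D\phi(x^k)^T(y^k-\bar y)\in\partial\mathcal L_{\bar y}(x^k),\qquad y^k-\bar y\in\partial\ell_{\bar y}(z^k).$$

Both subgradients are $O(\|v^k\|)$. By hypothesis, both brackets are $O(\|v^k\|^{1/\theta})$. This contradicts (B.5). ∎

### B.2 Proof of Theorem 2.1(ii)

At a critical point the multiplier is $\bar y=\nabla\ell(\bar z)$. It suffices to show that

$$\Lambda(x,z):=\mathcal L_{\bar y}(x)+\ell_{\bar y}(z)$$

has exponent $\theta$ at $(\bar x,\bar z)$. Fixing $z=\bar z$ or $x=\bar x$ then gives the claim for each summand.

Since $\theta$ is rational, the set of $a$ for which this implication fails at some critical point is semialgebraic. Suppose that it contains an open ball. We may assume that Lemma B.1 holds throughout the ball.

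Select semialgebraically a critical point $\bar x(a)$ at which $\Psi_a$ has exponent $\theta$ but $\Lambda$ does not. For $t\in(0,1)$, select $(x,z)$ and $(w,u)\in\partial\Lambda(x,z)$ such that, with $\Delta=\Lambda(x,z)-\Lambda(\bar x,\bar z)$,

$$\|(x,z)-(\bar x,\bar z)\|+|\Delta|<t,\qquad\|(w,u)\|<t|\Delta|^\theta.\tag{B.6}$$

Put $\psi=f(x)+\ell(z)$ and $a'=\phi(x)-z$. By (F2), we may assume that these quantities, as well as $\bar y$, are analytic in $(a,s)$, where $t=s^e$.

Let $V(a)=\psi(a,0)=\Psi_a(\bar x(a))$. The computation (B.3) for the triple $(\bar x(a),\bar y(a),0)$ gives $\nabla V=-\bar y$. Shrink the ball so that $\nabla^2V$ has constant rank. The definitions give

$$\Delta=\big[\psi-V(a')\big]+\big[V(a')-V(a)-\langle\nabla V(a),a'-a\rangle\big].\tag{B.7}$$

Let $s^n$ be the highest power of $s$ that divides $\Delta$, and let $j$ be the least integer greater than $\theta n$. By (B.6), $(w,u)$ is divisible by $s^j$.

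We have $a'(a,0)=a$. Thus $(a,s)\mapsto(a',s)$ is a local analytic change of coordinates near $s=0$, and divisibility by powers of $s$ can be tested with $a'$ fixed.

With $a'$ fixed and $s\downarrow0$, we have $x\to\bar x(a')$ and $\psi=\Psi_{a'}(x)\to V(a')$. Moreover,

$$y:=\nabla\ell(z)=\bar y(a)+u,\qquad v:=w+D\phi(x)^Tu\in\partial\Psi_{a'}(x),\qquad v=O(s^j).$$

The exponent of $\Psi_{a'}$ gives $\psi-V(a')=O(s^{j/\theta})=o(s^n)$. So the first bracket in (B.7) is divisible by $s^{n+1}$. Lemma B.1 gives $y-\bar y(a')=O(s^j)$. So $\nabla V(a')-\nabla V(a)$ is divisible by $s^j$.

Now fix $a$. By the constant rank theorem, $V-\langle\nabla V(a),\cdot\rangle$ satisfies (F3) at $a$. The second bracket in (B.7) is therefore

$$O\big(\|\nabla V(a')-\nabla V(a)\|^2\big)=O(s^{2j}),$$

and $2j>2\theta n\ge n$. Hence $\Delta=o(s^n)$ for an open set of $a$. By analyticity, this contradicts the choice of $n$. ∎

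## Appendix C. Exponents of the Lagrangians

The first lemma is a two-sided form of a known fact; compare [16].

**Lemma C.1.** *Every piecewise quadratic function $F$ has exponent $1/2$.*

*Proof.* Otherwise there are $x^k\to\bar x$ and $v^k\in\partial F(x^k)$ with $F(x^k)\to F(\bar x)$ and $k\|v^k\|<|F(x^k)-F(\bar x)|^{1/2}$. The inequality is strict, so we may take the $v^k$ to be regular subgradients. We may also assume that all $x^k$ lie in one cell.

Let $Q$ be the quadratic on the affine hull of that cell which agrees with $F$ on the cell. Then $Q(\bar x)=F(\bar x)$. The cell is relatively open, so $\nabla Q(x^k)$ is the orthogonal projection of $v^k$. In particular, $\nabla Q(\bar x)=0$.

Diagonalizing the Hessian of $Q$ gives $|Q(x^k)-Q(\bar x)|\le C\|\nabla Q(x^k)\|^2\le C\|v^k\|^2$, a contradiction. ∎

For the next two lemmas, fix an arbitrary matrix $R$ and write

$$P=W_q\cdots W_1,\qquad G_i=\nabla_{W_i}\langle R,P\rangle=(W_q\cdots W_{i+1})^TR\,(W_{i-1}\cdots W_1)^T.$$

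**Lemma C.2.** *The function $\mathcal L=-\langle R,P\rangle$ has exponent $1-1/q$.*

*Proof.* We use the telescoping identity $G_1^T\cdots G_q^T=(R^TP)^{q-1}R^T$, which is also the basis of [9].

Let $\nu\neq0$ be a complex eigenvalue of $R^TP$. A unit eigenvector lies in the range of $R^T$. It thus equals $R^T\eta$ with $\|\eta\|\le\|R^+\|$, where $R^+$ is the pseudoinverse. Applying the identity to $\eta$ gives $|\nu|^{q-1}\le\|R^+\|\,\|\nabla\mathcal L\|^q$.

Since $\langle R,P\rangle$ is the sum of the eigenvalues, $|\mathcal L|^{1-1/q}\le C\|\nabla\mathcal L\|$ everywhere. In particular, $\mathcal L$ vanishes at its critical points, and the claim follows. ∎

**Lemma C.3.** *Let $\mu>0$. Let $\omega=\mu\|\cdot\|_*$ (case $p=1$) or $\omega=\frac\mu2\|\cdot\|_F^2$ (case $p=2$). Then $\mathcal L=\sum_i\omega(W_i)-\langle R,P\rangle$ has exponent $1/2$.*

*Proof.* For $q=p=2$ the function is quadratic, so assume $q>p$. The function $\mathcal L$ is invariant under the compact group

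$$\mathcal G=\{(T_0,\dots,T_q)\text{ orthogonal}:\ T_qR=RT_0\},\qquad W_i\mapsto T_iW_iT_{i-1}^T.$$

We verify (F3), with $\mathcal S$ the orbit of a given critical point.

*Step 1: critical points.* Every $\Gamma\in\partial\omega(W)$ satisfies

$$W^T\Gamma=\mu(W^TW)^{p/2},\qquad \Gamma W^T=\mu(WW^T)^{p/2}.\tag{C.1}$$

Also, at every point,

$$W_{i+1}^TG_{i+1}=G_iW_i^T.\tag{C.2}$$

At a critical point $G_i\in\partial\omega(W_i)$, so $W_{i+1}^TW_{i+1}=W_iW_i^T$. All factors therefore have the same rank $r$. Starting from a singular value decomposition of $W_1$, we obtain

$$W_i=O_iSO_{i-1}^T,$$

where $S$ is positive definite of size $r$ and each $O_i$ has orthonormal columns.

Call $(I-O_iO_i^T)X(I-O_{i-1}O_{i-1}^T)$ the *normal block* of $X$. It vanishes exactly when $X$ is tangent at $W_i$ to the manifold of rank-$r$ matrices. The normal block of $G_i$ vanishes, because $G_i$ begins with $W_{i+1}^T$ or ends with $W_{i-1}^T$. The formula for $\partial\omega$ then gives $G_i=\mu O_iS^{p-1}O_{i-1}^T$. For $i=q$ and $i=1$, this reads

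$$RO_0=O_q\Sigma,\qquad R^TO_q=O_0\Sigma,\qquad\Sigma:=\mu S^{p-q}.\tag{C.3}$$

*Step 2: reduction to fixed rank.* Let $\mathcal M$ be the manifold of tuples whose factors all have rank $r$. On $\mathcal M$, let $\Gamma_i$ be the subgradient of $\omega$ at $W_i$ with the same row and column spaces as $W_i$. It depends smoothly on $W_i$, and it equals $G_i$ at the critical point. Dots denote derivatives at the critical point in a direction $H=(H_i)$.

Suppose $p=1$. If a nearby $W_i$ has rank greater than $r$, each of its subgradients has at least $r+1$ singular values equal to $\mu$. Since $G_i$ is close to a matrix of rank $r$, we get $\operatorname{dist}(0,\partial\mathcal L)\ge\mu/2$ there. On $\mathcal M$, every subgradient of $\mathcal L$ projects onto the gradient of $\mathcal L|_{\mathcal M}$. It thus suffices to verify (F3) for this smooth restriction.

If $H$ is in the kernel of its Hessian, then the tangent part of $\dot\Gamma_i-\dot G_i$ vanishes. The normal blocks vanish too, because $\Gamma_i$ and $G_i$ have rank $r$ at nearby points of $\mathcal M$. Hence $\dot\Gamma_i=\dot G_i$.

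Suppose $p=2$, so that $q\ge3$. A vector $H$ in the kernel of $\nabla^2\mathcal L$ satisfies $\mu H_i=\dot G_i$. Each term of $\dot G_i$ contains exactly one differentiated factor, and has zero normal block:

- For $1<i<q$, one of the outer factors $W_{i+1}^T$ and $W_{i-1}^T$ is not differentiated.
- For $i=q$, either the last factor $W_{q-1}^T$ is not differentiated, or the term begins with $RW_1^T$. By (C.3), the latter has the same range as $O_q$.
- The case $i=1$ is symmetric.

So in both cases a kernel vector $H$ is tangent to $\mathcal M$ and satisfies $\dot\Gamma_i=\dot G_i$. If $r=0$, then $H=0$ and we are done.

*Step 3: kernel vectors are tangent to the orbit.* Take a smooth curve $W(t)$ in $\mathcal M$ with velocity $H$ at $t=0$. Write $\doteq$ for equality up to $O(t^2)$. Then $\Gamma_i\doteq G_i$. From (C.1) and (C.2), squaring if $p=1$, we obtain

$$W_{i+1}^TW_{i+1}\doteq W_iW_i^T.$$

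Choose a smooth orthonormal basis $O_0(t)$ of the row space of $W_1(t)$, with $O_0^T\dot O_0=0$ at $t=0$. Polar decomposition gives $W_1=O_1SO_0^T$, with $O_1(t)$ and the positive definite matrix $S(t)$ smooth.

Inductively, put $O_{i+1}=W_{i+1}O_iS^{-1}$. Its columns are orthonormal up to $O(t^2)$, and we normalize them exactly. Moreover, $W_{i+1}^TW_{i+1}(I-O_iO_i^T)\doteq0$. The pseudoinverse is locally bounded on $\mathcal M$, so $W_{i+1}(I-O_iO_i^T)\doteq0$. Thus $W_i\doteq O_iSO_{i-1}^T$ for all $i$, and (C.3) holds up to $O(t^2)$.

Differentiate the first equation of (C.3) and multiply by $O_q^T$. With the skew-symmetric matrix $\Omega=O_q^T\dot O_q$, we get

$$\Omega\Sigma+\dot\Sigma=O_q^TR\dot O_0=\Sigma O_0^T\dot O_0=0.$$

The skew-symmetric part gives $\Omega\Sigma+\Sigma\Omega=0$. Hence $\Omega=0$ and $\dot\Sigma=0$. Since $p\ne q$, also $\dot S=0$. The derivative of (C.3) is now

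$$R\dot O_0=\dot O_q\Sigma,\qquad R^T\dot O_q=\dot O_0\Sigma.$$

Choose skew-symmetric matrices $\Xi_i$ with $\Xi_iO_i=\dot O_i$. For $i\in\{0,q\}$, take $\Xi_i=\dot O_iO_i^T-O_i\dot O_i^T$. Then

$$\Xi_qR=\dot O_q\Sigma O_0^T-O_q\Sigma\dot O_0^T=R\,\Xi_0,\qquad H_i=\Xi_iW_i-W_i\Xi_{i-1}.$$

So $H$ is tangent to the orbit of $\mathcal G$. Conversely, the orbit consists of critical points, so its tangent space lies in the kernel. Now (F3) applies. ∎

### C.1 Proof of Theorem 2.2

For every $y$, the function $\ell_y$ is piecewise quadratic. In case (i), so is $\mathcal L_y$. Both have exponent $1/2$ by Lemma C.1.

In cases (ii) and (iii), $\mathcal L_y=f-\langle R,P\rangle$ with $R=-\mathcal B^*y$. Lemmas C.3 and C.2 give the exponents $1/2$ and $1-1/q$. Theorem 2.1(i) completes the proof. ∎

## Appendix D. Convergence Proofs

The linear rate below follows the argument of [2]. The use of one inequality across several critical values follows [12].

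**Lemma D.1.** *Let $\Psi$ have exponent $1/2$ and be continuous on its closed domain. Let $(x^k)$ be a bounded sequence in that domain. Let $(E_k)$ be a bounded real sequence such that, for some $b>0$ and $e_k:=E_k-E_{k+1}$,*

$$\|x^{k+1}-x^k\|^2+|E_{k+1}-\Psi(x^{k+1})|+\operatorname{dist}(0,\partial\Psi(x^{k+1}))^2\le b\,e_k.\tag{D.1}$$

*Then $(x^k)$ converges linearly to a critical point. For $\eta\in(0,1)$, at most $C\log(2/\eta)$ indices satisfy $e_k\ge\eta$. The constant depends only on $\Psi$, $b$ and the bounds on the two sequences.*

*Proof.* Intersect the domain with a closed ball containing the iterates. Cover this compact set by finitely many neighborhoods from Definition 2.1, and let $\mathcal V$ be the set of values of $\Psi$ at their centers. On the compact set,

$$\operatorname{dist}(\Psi(x),\mathcal V)\le C'\operatorname{dist}(0,\partial\Psi(x))^2.$$

By (D.1), there is $c>0$ with $\operatorname{dist}(E_{k+1},\mathcal V)\le c\,e_k$.

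The sequence $(E_k)$ is nonincreasing, so it converges to some $E_\infty\in\mathcal V$. For large $k$, this is the nearest element of $\mathcal V$. Therefore

$$E_{k+1}-E_\infty\le\frac{c}{1+c}\,(E_k-E_\infty).$$

By (D.1), the steps decay geometrically. So $(x^k)$ converges linearly, and its limit is critical by closedness of $\partial\Psi$.

If $e_k\ge\eta$, then

$$\int_{E_{k+1}}^{E_k}\frac{ds}{\operatorname{dist}(s,\mathcal V)+\eta}\ge\frac{e_k}{(c+1)e_k+\eta}\ge\frac1{c+2}.$$

Over an interval $I$ containing all $E_k$, the same integral is at most $2|\mathcal V|\log(1+|I|/\eta)$. This bounds the number of such indices. ∎

The lemma also applies to bounded PALM sequences under the assumptions of [4]. The sufficient decrease and subgradient estimates proved there are (D.1) with $E_k=\Psi(x^k)$.

### D.1 Proof of Theorem 2.3

If $x^+\in T_\tau(\tilde x)$, the optimality condition gives

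$$\nabla g(x^+)-\nabla g(\tilde x)-\tau^{-1}\big(\nabla h(x^+)-\nabla h(\tilde x)\big)\in\partial\Psi(x^+).$$

On bounded sets, and for $\tau$ bounded away from zero, it follows that

$$\operatorname{dist}(0,\partial\Psi(x^+))\le C\|x^+-\tilde x\|.\tag{D.2}$$

**(i)** Compare $x^{k+1}$ with $x^k$ in the definition of $T_\lambda$, and use the convexity of $Lh-g$. This gives

$$\Psi(x^k)-\Psi(x^{k+1})\ge(\lambda^{-1}-L)D_h(x^{k+1},x^k).$$

Strong convexity of $h$ and (D.2) yield (D.1) with $E_k=\Psi(x^k)$ and some $b\ge1$. Apply Lemma D.1 with $\eta=\epsilon^2/b$.

**(ii)** Put $D_k=D_h(x^{k-1},x^k)$. Since $f$ is convex, the three-point inequality for $T_{\tau_k}$ gives

$$\tau_k\big[f(x^{k+1})-f(x^k)+\langle\nabla g(\tilde x^k),x^{k+1}-x^k\rangle\big]\le D_h(x^k,\tilde x^k)-D_h(x^{k+1},\tilde x^k)-D_{k+1}.$$

As in [19], the parameter conditions turn this into

$$\Psi(x^{k+1})+D_{k+1}/\tau_k\le\Psi(x^k)+\beta D_k/\tau_k.$$

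Fix $\delta\in(\beta,1)$ and set $E_k=\Psi(x^k)+\delta D_k/\tau_{k-1}$. Then

$$e_k\ge\Big(\frac{\delta}{\tau_{k-1}}-\frac\beta{\tau_k}\Big)D_k+\frac{1-\delta}{\tau_k}D_{k+1}.$$

The step sizes converge to a positive limit, so $e_k\ge c(D_k+D_{k+1})$ for large $k$.

Also $D_h(x^k,\tilde x^k)\le D_k$. By strong convexity, $(\tilde x^k)$ is bounded and $\|x^{k+1}-\tilde x^k\|^2\le C(D_k+D_{k+1})$. With (D.2), this proves (D.1) for large $k$, and Lemma D.1 applies.

**(iii)** Let $\bar x$ be a critical point that is not a local minimizer. Let $C$ be its constant from Definition 2.1. For small $t>0$, choose $x$ with $\|x-\bar x\|<t$ and $\Psi(x)<\Psi(\bar x)$.

Follow the flow $\dot x=-\nabla\Psi/\|\nabla\Psi\|$ for time $t$. By the two-sided inequality, the gradient stays away from zero, and $(\Psi(\bar x)-\Psi)^{1/2}$ increases at rate at least $1/(2C)$. We reach a point within distance $2t$ of $\bar x$ at which

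$$\Psi\le\Psi(\bar x)-t^2/(4C^2).$$

Since $t$ is arbitrarily small, $\nabla^2\Psi(\bar x)$ has a negative eigenvalue.

The BPG map is $T_\lambda=(\nabla h+\lambda\nabla f)^{-1}\circ(\nabla h-\lambda\nabla g)$. It is $C^1$ with invertible derivative, because $\nabla^2h-\lambda\nabla^2g\succeq(1-\lambda L)\nabla^2h\succ0$. At $\bar x$, its derivative is

$$I-\lambda(\nabla^2h+\lambda\nabla^2f)^{-1}\nabla^2\Psi,$$

which has an eigenvalue greater than one.

For a $C^1$ map with everywhere invertible derivative, the initial points whose orbits converge to such fixed points form a null set [15, Theorem 2]. Together with (i), this proves the claim. ∎

### D.2 Proof of Proposition 2.1

Gradient flow conserves $U^TU-ZZ^T$ [8]. We show that BPG approximately conserves the same expression in the variables

$$\xi^k=\nabla h(x^k)=\rho_kx^k,\qquad\rho_k=3\|x^k\|^2+\|A\|_F.$$

Write $\Delta x=x^{k+1}-x^k$ and $\Delta\xi=\xi^{k+1}-\xi^k$. The optimality condition is

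$$\Delta\xi=-\lambda\nabla g(x^k)+n^k.$$

Here $n^k=0$ in the unconstrained case. For NMF, $n^k\ge0$ and $\langle n^k,x^{k+1}\rangle=0$.

Take the inner product with $\Delta x$, and use $D_g(x^{k+1},x^k)\le D_h(x^{k+1},x^k)\le\langle\Delta\xi,\Delta x\rangle$. We obtain

$$\langle n^k,x^k\rangle+(1-\lambda)\langle\Delta\xi,\Delta x\rangle\le\lambda\big(g(x^k)-g(x^{k+1})\big).\tag{D.3}$$

Both terms on the left are non-negative. Hence $g(x^k)$ is nonincreasing and $\|U^kZ^k\|_F$ is bounded.

Let $J(U,Z)=(U\Theta,-\Theta Z)$, where $\Theta$ is symmetric with operator norm at most one. For NMF, take $\Theta$ diagonal. Then $J$ is self-adjoint, $\langle\nabla g(x),Jx\rangle=0$, and $|\langle n^k,Jx^k\rangle|\le\langle n^k,x^k\rangle$. Consequently,

$$\big|\langle\xi^{k+1},J\xi^{k+1}\rangle-\langle\xi^k,J\xi^k\rangle\big|\le2\rho_k\langle n^k,x^k\rangle+\|\Delta\xi\|^2.\tag{D.4}$$

It suffices to bound $x^l$ at indices $l$ with $\|x^l\|=\max_{k\le l}\|x^k\|$. On the ball of radius $\|x^l\|$ we have $0\preceq\nabla^2h\preceq3\rho_lI$. Thus $\|\Delta\xi\|^2\le3\rho_l\langle\Delta\xi,\Delta x\rangle$ for $k<l$.

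Sum (D.4) over $k<l$, use (D.3), and divide by $\rho_l^2$. With $x^l=(U,Z)$, this gives

$$|\langle\Theta,U^TU-ZZ^T\rangle|\le\|x^1\|^2+\frac{3\lambda\,g(x^1)}{(1-\lambda)\|A\|_F}.$$

In the unconstrained case, $U^TU-ZZ^T$ is therefore bounded. The claim follows from

$$\|U^TU\|_F^2+\|ZZ^T\|_F^2=\|U^TU-ZZ^T\|_F^2+2\|UZ\|_F^2.$$

For NMF, let $u_j$ be a column of $U$ and let $z_j$ be the corresponding row of $Z$. We have bounded $\big|\|u_j\|^2-\|z_j\|^2\big|$. Non-negativity gives $\|u_j\|\,\|z_j\|\le\|UZ\|_F$. These two bounds control $u_j$ and $z_j$. All constants are uniform for bounded $x^1$. ∎

## References

[1] M. Ahookhosh, L. T. K. Hien, N. Gillis, P. Patrinos. Multi-block Bregman proximal alternating linearized minimization and its application to orthogonal nonnegative matrix factorization. arXiv:1908.01402, 2019.

[2] H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116, 2009.

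[3] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18, 2007.

[4] J. Bolte, S. Sabach, M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146, 2014.

[5] J. Bolte, S. Sabach, M. Teboulle, Y. Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM J. Optim.* 28, 2018.

[6] P. Chen, R. Jiang, P. Wang. Error bound analysis for the regularized loss of deep linear neural networks. arXiv preprint, 2025.

[7] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26, 2016.

[8] S. S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.

[9] A. Elhishi, C. Roux, A. d'Aspremont. Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289, 2026.

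[10] P. M. N. Feehan. On the Morse–Bott property of analytic functions on Banach spaces with Łojasiewicz exponent one half. *Calc. Var. Partial Differential Equations* 59, 2020.

[11] S. Hu, G. Li. Convergence rate analysis for the higher order power method in best rank one approximations of tensors. *Numer. Math.* 140, 2018.

[12] C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Program.* 202, 2023.

[13] C. Josz, W. Ouyang. Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553, 2026.

[14] K. Kurdyka, A. Parusiński. $w_f$-stratification of subanalytic functions and the Łojasiewicz inequality. *C. R. Acad. Sci. Paris* 318, 1994.

[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.

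[16] G. Li, T. K. Pong. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Found. Comput. Math.* 18, 2018.

[17] Q. Li, Z. Zhu, G. Tang, M. B. Wakin. Provable Bregman-divergence based methods for nonconvex and non-Lipschitz problems. arXiv:1904.09712, 2019.

[18] M. C. Mukkamala, P. Ochs. Beyond alternating updates for matrix factorization with inertial Bregman proximal gradient algorithms. *NeurIPS*, 2019.

[19] M. C. Mukkamala, P. Ochs, T. Pock, S. Sabach. Convex-concave backtracking for inertial Bregman proximal gradient algorithms in nonconvex optimization. *SIAM J. Math. Data Sci.* 2, 2020.

[20] W. Pawłucki. Le théorème de Puiseux pour une application sous-analytique. *Bull. Polish Acad. Sci. Math.* 32, 1984.

[21] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[22] B. Teissier. The hunting of invariants in the geometry of discriminants. In *Real and Complex Singularities (Oslo 1976)*, 1977.

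[23] Y. Xu, W. Yin. A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. *SIAM J. Imaging Sci.* 6, 2013.

[24] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
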